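# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD IN EIGENVALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real symmetric matrix $A(x)$ has a Lipschitz continuous second derivative with respect to $x\in\Re^m$, and that $x^*$ is a local minimizer of its largest eigenvalue. Overton and Womersley proved that a Newton method which is given the multiplicity of this eigenvalue at $x^*$ converges locally at a quadratic rate. Their assumptions are that a constraint matrix has independent rows, that a reduced Hessian is positive definite, and that the other eigenvalues of $A(x^*)$ are simple. We give a short proof of this theorem, for both forms of the method. The idea is to write the optimality conditions at $x^*$ in the eigenvector basis of the current iterate. One block elimination then shows that the step to $x^*$ satisfies the Newton equations up to a second-order error. No manifold is parameterized, and no eigenvector or eigenprojection is differentiated. For the reduced form of the method, the other eigenvalues need not be simple.

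**Key words.** eigenvalue optimization, multiple eigenvalues, quadratic convergence, Schur complement

**AMS subject classifications.** 15A18, 65F15, 65K10, 90C30

## 1. Introduction

Throughout, $A(x)$ is a real symmetric matrix of order $n$ with a Lipschitz continuous second derivative in $x\in\Re^m$. Its eigenvalues are $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$. Let $x^*$ be a local solution of

$$\min_{x\in\Re^m}\lambda_1(x). \tag{1.1}$$

Write $\lambda_i^*=\lambda_i(x^*)$, and define the multiplicity $t$ by

$$\lambda_1^*=\cdots=\lambda_t^*>\lambda_{t+1}^*\ge\cdots\ge\lambda_n^*. \tag{1.2}$$

When $t>1$, the objective is usually not differentiable at $x^*$, and the eigenvectors of $A(x)$ need not converge as $x\to x^*$.

Overton [12], drawing on [4,7], proposed a method for (1.1) whose step solves an equality constrained quadratic program built from the current eigenvectors. Overton and Womersley [14, Theorem 7] proved its local quadratic convergence. They assume that $t$ is known, that the eigenvalues below $\lambda_1^*$ are simple, and that the rank and curvature conditions of Theorem 4 below hold. Their proof parameterizes the matrices having a $t$-fold eigenvalue by a matrix exponential, and must control variables which become redundant in the limit. Shapiro and Fan [15] gave a shorter analysis, based on derivatives of eigenprojections. Later treatments of this and related methods use the $\mathcal U$-Lagrangian or the smooth structure of the same set of matrices [2,9,10,11].

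Our aim is to prove the theorem of [14] without constructing a smooth problem to which the method is applied. We substitute the step to $x^*$ into the linear equations that the method solves, and estimate the residual. Only $A$ and its first derivative have to be expanded, and the Hessian formula emerges from the calculation. The argument uses Taylor's theorem, Weyl's inequality, compactness and elementary linear algebra. As in [14], the analysis is local and $t$ is taken as given.

## 2. Block Notation

Let $\widehat x$ be the current point. An *ordered eigenbasis* at $\widehat x$ is any orthogonal matrix $\widehat Q$ with

$$\widehat Q^TA(\widehat x)\widehat Q=\widehat\Lambda=\mathrm{Diag}(\widehat\lambda_1,\ldots,\widehat\lambda_n),\qquad \widehat\lambda_i=\lambda_i(\widehat x).$$

Matrices of order $n$ are partitioned after row and column $t$. Thus $\widehat Q=[\widehat Q_1\ \widehat Q_2]$, $\widehat\Lambda=\mathrm{Diag}(\widehat\Lambda_1,\widehat\Lambda_2)$, and a matrix $S$ has blocks $S_{11},S_{12},S_{21},S_{22}$. Lower case letters denote entries. If $t=n$, terms containing a block index 2 are absent. Set

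$$\widehat A^k=\widehat Q^T\frac{\partial A(\widehat x)}{\partial x_k}\widehat Q,\qquad 
\widehat A^{kl}=\widehat Q^T\frac{\partial^2A(\widehat x)}{\partial x_k\partial x_l}\widehat Q,\qquad 
\widehat D=\widehat\lambda_1I-\widehat\Lambda_2 .$$

The same quantities formed at $x^*$, with an ordered eigenbasis $Q^*$, are written $A^{*k}$, $A^{*kl}$ and $D^*$.

We put $S\bullet T=\mathrm{tr}\,S^TT$ and use Euclidean and Frobenius norms. The map vec lists the upper triangle of a symmetric matrix, with off-diagonal entries scaled by $\sqrt2$, so that it preserves inner products. The first coordinate vector of $\Re^{m+1}$ is $e_1$.

Finally, let

$$d=x^*-\widehat x,\qquad \delta=\|d\|,\qquad H=\sum_k d_k\widehat A^k .$$

The symbol $O(\delta^j)$ stands for a quantity of norm at most $C\delta^j$ whenever $\delta\le\epsilon$. The constants $C$ and $\epsilon>0$ may depend on the tolerance $c$ introduced below, but not on $\widehat x$, on $\widehat Q$, or on any other choice made during a step. Weyl's inequality $|\widehat\lambda_i-\lambda_i^*|\le\|A(\widehat x)-A(x^*)\|$ and (1.2) give

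$$\widehat\lambda_i-\lambda_i^*=O(\delta),\qquad \widehat D^{-1}=O(1). \tag{2.1}$$

## 3. The Complementarity Formulation

Since $x^*$ is a local minimizer, there is a symmetric matrix $V^*$ of order $t$ with

$$\mathrm{tr}\,V^*=1,\qquad V^*\bullet A^{*k}_{11}=0,\quad 1\le k\le m. \tag{3.1}$$

This is part of the standard optimality condition [13], and the Appendix proves it in a few lines. Fix such a $V^*$ and put $U^*=Q_1^*V^*Q_1^{*T}$. Now express the solution in the *current* basis, by defining

$$B=\widehat Q^T\{\lambda_1^*I-A(x^*)\}\widehat Q,\qquad U=\widehat Q^TU^*\widehat Q .$$

These symmetric matrices are bounded independently of $\widehat Q$. By (1.2) and (3.1) they satisfy, exactly,

$$\mathrm{rank}\,B=n-t,\qquad BU=0, \tag{3.2}$$

$$\mathrm{tr}\,U=1,\qquad U\bullet\widehat Q^T\frac{\partial A(x^*)}{\partial x_k}\widehat Q=0,\quad 1\le k\le m. \tag{3.3}$$

Taylor expansion about $\widehat x$ gives

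$$B=\lambda_1^*I-\widehat\Lambda-H+O(\delta^2), \tag{3.4}$$

$$\widehat Q^T\frac{\partial A(x^*)}{\partial x_k}\widehat Q=\widehat A^k+\sum_l d_l\widehat A^{kl}+O(\delta^2). \tag{3.5}$$

The following consequence of (3.2) takes the place of eigenvector perturbation theory.

**THEOREM 1.** *The blocks of $B$ and $U$ satisfy*

$$B_{11}=O(\delta^2),\qquad U_{21}=\widehat D^{-1}H_{21}U_{11}+O(\delta^2),\qquad U_{22}=O(\delta^2).$$

*Proof.* By (2.1) and (3.4), $B_{22}=\widehat D+O(\delta)$ and $B_{21}=-H_{21}+O(\delta^2)$. Hence $B_{22}$ is nonsingular for small $\delta$, and

$$X:=-B_{22}^{-1}B_{21}=\widehat D^{-1}H_{21}+O(\delta^2)=O(\delta).$$

Since $B_{22}$ has the same rank as $B$, its Schur complement vanishes, so $B_{11}=-B_{12}X=O(\delta^2)$. The second block row of $BU=0$ gives $U_{21}=XU_{11}$ and $U_{22}=XU_{12}=XU_{11}X^T$. □

In Section 4 we apply the estimate for $B$ to the constraint of the quadratic program. In Section 5 we apply the estimates for $U$ to its stationarity condition, and prove convergence. Section 6 shows that the result also covers the matrix exponential form of the method.

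## 4. A Special Case

The step $p=(\Delta\omega,\Delta x)\in\Re^{m+1}$ taken by the method is required to satisfy $\widehat Kp=\widehat b$, where

$$\widehat K=[\,\mathrm{vec}\,I,\ -\mathrm{vec}\,\widehat A^1_{11},\ \ldots,\ -\mathrm{vec}\,\widehat A^m_{11}\,],\qquad 
\widehat b=\mathrm{vec}\,(\widehat\Lambda_1-\widehat\lambda_1I). \tag{4.1}$$

The new point is $\overline x=\widehat x+\Delta x$. We compare $p$ with the exact step

$$p^*=(\lambda_1^*-\widehat\lambda_1,\ d)=O(\delta).$$

Let $K^*$ be the matrix (4.1) formed at $x^*$. A change of ordered eigenbasis replaces $Q_1^*$ by $Q_1^*P$, with $P$ orthogonal. This premultiplies $K^*$ by the orthogonal matrix representing $S\mapsto P^TSP$, so the rank and null space of $K^*$ are unaffected.

We shall use compactness in the following form. *If $\widehat x\to x^*$ along a sequence, then along a subsequence $\widehat Q$ converges to an ordered eigenbasis at $x^*$.* Indeed, the orthogonal matrices form a compact set, and we may pass to the limit in $\widehat Q^TA(\widehat x)\widehat Q=\widehat\Lambda$.

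**THEOREM 2.** *For any $t$ and $m$,*

$$\widehat Kp^*=\widehat b+O(\delta^2). \tag{4.2}$$

*If $K^*$ has independent rows, there is also a constant $\sigma>0$ such that, for small $\delta$,*

$$\|\widehat K^Tv\|\ge\sigma\|v\|\quad\text{for all }v. \tag{4.3}$$

*Proof.* By (3.4),

$$\widehat Kp^*-\widehat b=\mathrm{vec}\,(\lambda_1^*I-\widehat\Lambda_1-H_{11})=\mathrm{vec}\,B_{11}+O(\delta^2),$$

so Theorem 1 gives (4.2). If (4.3) failed, there would be a sequence $\widehat x\to x^*$ and unit vectors $v$ with $\widehat K^Tv\to0$. A convergent subsequence would give a nonzero null vector of $K^{*T}$ for some ordered eigenbasis, a contradiction. □

This already settles the case in which $t(t+1)/2=m+1$ and $K^*$ is nonsingular. The constraint then determines the step, (4.3) bounds $\widehat K^{-1}$, and (4.2) gives $p-p^*=O(\delta^2)$. The last $m$ components of $p-p^*$ form the vector $\overline x-x^*$.

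## 5. The General Case

When the constraint leaves some freedom, the step is chosen by minimizing a quadratic model. For a symmetric matrix $V$ of order $t$, define the symmetric matrix $\widetilde W(V)$ of order $m$ by

$$\widetilde W(V)_{kl}=V\bullet\{\widehat A^{kl}_{11}+2\widehat A^k_{12}\widehat D^{-1}\widehat A^l_{21}\}. \tag{5.1}$$

By (2.1), this is a linear function of $V$ with bounded coefficients. Fix a tolerance $c>0$.

**ITERATION 1.** *At the current point $\widehat x$:*

1. *Compute $\widehat\Lambda$ and any ordered eigenbasis $\widehat Q$.*

2. *Choose any symmetric matrices $\widehat V$ and $W$, of orders $t$ and $m$, with*

$$\|\widehat K^T\mathrm{vec}\,\widehat V-e_1\|\le c\delta,\qquad \|W-\widetilde W(\widehat V)\|\le c\delta. \tag{5.2}$$

3. *Obtain $p=(\Delta\omega,\Delta x)$ from*

$$\min\ \Delta\omega+\tfrac12\Delta x^TW\Delta x\quad\text{subject to}\quad \widehat Kp=\widehat b. \tag{5.3}$$

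4. *Repeat from $\overline x=\widehat x+\Delta x$.*

The choice $W=\widetilde W(\widehat V)$ corresponds to [12]. The reduced form of the method in [14], called Iteration 4 there, takes $W=\widehat W(\widehat V)$, where

$$\widehat W(V)_{kl}=V\bullet\widehat A^{kl}_{11}+\sum_{i,j\le t<s}v_{ij}\,\gamma_{ijs}\,\widehat a^k_{is}\widehat a^l_{js},\qquad 
\gamma_{ijs}=\frac1{\widehat\lambda_i-\widehat\lambda_s}+\frac1{\widehat\lambda_j-\widehat\lambda_s}. \tag{5.4}$$

If $K^*$ has independent rows, then (4.3) and the first inequality in (5.2) give $\widehat V=O(1)$. Since $\gamma_{ijs}=2/(\widehat\lambda_1-\widehat\lambda_s)+O(\delta)$, it follows that

$$\widehat W(\widehat V)=\widetilde W(\widehat V)+O(\delta). \tag{5.5}$$

That method is therefore an instance of Iteration 1, with $c$ enlarged if necessary.

The next result says that $U_{11}$ is an approximate Lagrange multiplier for the exact step.

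**THEOREM 3.** *Let $V=U_{11}$. Then*

$$\widehat K^T\mathrm{vec}\,V=e_1+\mathrm{Diag}(0,\widetilde W(V))\,p^*+O(\delta^2). \tag{5.6}$$

*Proof.* The components of the left-hand side are $\mathrm{tr}\,V$ and $-V\bullet\widehat A^k_{11}$, $1\le k\le m$. By (3.3) and Theorem 1, $\mathrm{tr}\,V=1-\mathrm{tr}\,U_{22}=1+O(\delta^2)$. Next insert (3.5) in (3.3), and use Theorem 1 again:

$$\begin{aligned}
0&=U\bullet\Big\{\widehat A^k+\sum_l d_l\widehat A^{kl}\Big\}+O(\delta^2)\\
&=V\bullet\widehat A^k_{11}+2\{\widehat D^{-1}H_{21}V\}\bullet\widehat A^k_{21}+\sum_l d_l\,V\bullet\widehat A^{kl}_{11}+O(\delta^2)\\
&=V\bullet\widehat A^k_{11}+\sum_l\widetilde W(V)_{kl}\,d_l+O(\delta^2).\qquad\square
\end{aligned}$$

In particular,

$$\widehat K^T\mathrm{vec}\,U_{11}=e_1+O(\delta). \tag{5.7}$$

A least squares solution of $\widehat K^T\mathrm{vec}\,\widehat V=e_1$ has a residual no larger than that of $U_{11}$. Thus, for $c$ large enough, Step 2 can be carried out without knowing $x^*$.

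Suppose now that $K^*$ has independent rows. Then $V^*$ is unique, because (3.1) reads $K^{*T}\mathrm{vec}\,V^*=e_1$. Define

$$W^*_{kl}=V^*\bullet\{A^{*kl}_{11}+2A^{*k}_{12}(D^*)^{-1}A^{*l}_{21}\}. \tag{5.8}$$

Any other ordered eigenbasis at $x^*$ has the form $[Q_1^*P\ \ Q_2^*R]$, where $P$ and $R$ are orthogonal and $R$ commutes with $D^*$. In that basis both factors of the inner product (5.8) are transformed by $S\mapsto P^TSP$. Hence $U^*$, $W^*$ and the hypotheses of the following theorem do not depend on the basis. These hypotheses are the rank and reduced Hessian conditions of [14, Theorem 7].

**THEOREM 4.** *Assume that the rows of $K^*$ are independent and that $\mathrm{Diag}(0,W^*)$ is positive definite on the null space of $K^*$. For each $c$ there are $\epsilon>0$ and $C$ such that, whenever $\|\widehat x-x^*\|\le\epsilon$ and (5.2) holds, the program (5.3) has a unique solution and*

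$$\|\overline x-x^*\|\le C\|\widehat x-x^*\|^2 .$$

*Hence Iteration 1, started sufficiently near $x^*$, converges quadratically to $x^*$.*

*Proof.* Let $V=U_{11}$. From (5.2), (5.7) and (4.3) we get $\widehat V-V=O(\delta)$, and so $W=\widetilde W(V)+O(\delta)$. Since $p^*=O(\delta)$, equations (5.6) and (4.2) become

$$J\begin{bmatrix}p^*\\ \mathrm{vec}\,V\end{bmatrix}=\begin{bmatrix}-e_1\\ \widehat b\end{bmatrix}+O(\delta^2),\qquad 
J=\begin{bmatrix}\mathrm{Diag}(0,W)&-\widehat K^T\\ \widehat K&0\end{bmatrix}. \tag{5.9}$$

Without the error term, this is the Lagrange system for (5.3). It is therefore enough to show that, for small $\delta$,

(a) $\mathrm{Diag}(0,W)$ is positive definite on the null space of $\widehat K$;

(b) $J$ is nonsingular and $J^{-1}=O(1)$.

For then the Lagrange system gives the unique solution $p$ of (5.3), and subtracting (5.9) yields $p-p^*=O(\delta^2)$.

Suppose otherwise. Then there is a sequence of choices satisfying (5.2), with $\delta\to0$, along which either (a) always fails or the least singular value of $J$ tends to zero. Pass to a subsequence on which $\widehat Q$ converges, and take its limit as $Q^*$. Then

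$$\widehat K\to K^*,\qquad V=\widehat Q_1^TU^*\widehat Q_1\to V^*,\qquad W\to W^*.$$

In the first case, a limit of unit vectors gives $z\ne0$ with $K^*z=0$ and $z^T\mathrm{Diag}(0,W^*)z\le0$, contrary to hypothesis. In the second case there is $(z,v)\neq0$ with

$$\mathrm{Diag}(0,W^*)z=K^{*T}v,\qquad K^*z=0.$$

Multiplying the first equation by $z^T$ shows that $z=0$. The independence of the rows of $K^*$ then gives $v=0$, again a contradiction.

Finally, decrease $\epsilon$ so that $C\epsilon\le\frac12$. The iterates then stay within distance $\epsilon$ of $x^*$ and converge to it. □

## 6. The Matrix Exponential Iteration

The theorem in [14] also covers a formulation with more variables and a full dual matrix, called Iteration 3 there. For this formulation we assume, as is done throughout [14], that

$$\lambda^*_{t+1}>\cdots>\lambda^*_n. \tag{6.1}$$

Let $Z=(x,Y,\omega,\Theta)$, where $Y$ is skew-symmetric of order $n$, $\omega$ is a scalar, and $\Theta$ is diagonal of order $n-t$. Given a symmetric matrix $\widehat U$ of order $n$, put

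$$\widehat F(Z)=\mathrm{Diag}(\omega I,\Theta)-e^{-Y}\widehat Q^TA(x)\widehat Qe^{Y},\qquad 
\widehat L(Z)=\omega-\widehat U\bullet\widehat F(Z).$$

The subscript $Z$ denotes differentiation at $\widehat Z=(\widehat x,0,\widehat\lambda_1,\widehat\Lambda_2)$, and square brackets denote the action of a derivative. All steps $\Delta Z=(\Delta x,\Delta Y,\Delta\omega,\Delta\Theta)$ are restricted by $\Delta Y_{11}=0$.

**ITERATION 2.** *At the current point $\widehat x$:*

1. *Compute $\widehat\Lambda$ and any ordered eigenbasis $\widehat Q$.*

2. *Choose any symmetric $\widehat U$ such that $|[\widehat L_Z\Delta Z]|\le c\delta\|\Delta Z\|$ for all steps $\Delta Z$.*

3. *Obtain $\Delta Z$ from*

$$\min\ [\widehat L_Z\Delta Z]+\tfrac12[\widehat L_{ZZ}\Delta Z\Delta Z]\quad\text{subject to}\quad[\widehat F_Z\Delta Z]=-\widehat F(\widehat Z). \tag{6.2}$$

4. *Repeat from $\overline x=\widehat x+\Delta x$.*

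In [14] the tolerance in Step 2 is written $O(\|\widehat Z-\widehat Z^*\|)$, for a point $\widehat Z^*=(x^*,\widehat Y^*,\lambda_1^*,\Lambda_2^*)$ chosen with $\widehat Y^*=O(\delta)$. By (2.1) this is the same requirement, and we make no use of that point.

The elimination below is the one performed in [14] for $\widehat U=\mathrm{Diag}(\widehat U_{11},0)$. We carry it out for every $\widehat U$ allowed by Step 2.

**THEOREM 5.** *Assume (6.1) and that the rows of $K^*$ are independent. For small $\delta$, eliminating $\Delta Y$ and $\Delta\Theta$ turns each step of Iteration 2 into a step of Iteration 1, with $\widehat V=\widehat U_{11}$ and a fixed, possibly larger, tolerance. If also $\mathrm{Diag}(0,W^*)$ is positive definite on the null space of $K^*$, then the conclusions of Theorem 4 hold for Iteration 2 and the program (6.2).*

*Proof.* Write $Y$ for $\Delta Y$, and set

$$G=\sum_k\Delta x_k\widehat A^k,\qquad E=G+\widehat\Lambda Y-Y\widehat\Lambda,$$

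$$S=\sum_{k,l}\Delta x_k\Delta x_l\widehat A^{kl}+(G+E)Y-Y(G+E).$$

Multiplying the Taylor expansions in a scalar $\tau$ gives

$$e^{-\tau Y}\widehat Q^TA(\widehat x+\tau\Delta x)\widehat Qe^{\tau Y}=\widehat\Lambda+\tau E+\tfrac12\tau^2S+o(\tau^2).$$

Hence $[\widehat L_{ZZ}\Delta Z\Delta Z]=\widehat U\bullet S$ and

$$[\widehat L_Z\Delta Z]=\Delta\omega\,(1-\mathrm{tr}\,\widehat V)-\widehat U_{22}\bullet\Delta\Theta+\widehat U\bullet E. \tag{6.3}$$

The free entries of $Y$ are the $y_{ij}$ with $i<j$ and $j>t$. For these indices $\widehat\lambda_i-\widehat\lambda_j$ is bounded away from zero, by (1.2), (2.1) and (6.1).

*The dual matrix.* By Step 2, every coefficient of the linear form (6.3) is $O(\delta)$. The coefficient of a free entry $y_{ij}$ is $2(\widehat\lambda_i-\widehat\lambda_j)\widehat u_{ij}$, and the coefficients of $\Delta\Theta$ are $-\widehat u_{ss}$, $s>t$. Therefore

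$$\widehat U=\mathrm{Diag}(\widehat V,0)+O(\delta). \tag{6.4}$$

The coefficients of $\Delta\omega$ and $\Delta x$ now give $\widehat K^T\mathrm{vec}\,\widehat V=e_1+O(\delta)$.

*The constraint.* The constraint in (6.2) is

$$\mathrm{Diag}(\Delta\omega I,\Delta\Theta)-E=\mathrm{Diag}(\widehat\Lambda_1-\widehat\lambda_1I,\,0).$$

Since $Y_{11}=0$, its leading block is $\widehat Kp=\widehat b$. The remaining diagonal equations determine $\Delta\Theta$. The remaining off-diagonal equations determine the free entries of $Y$ as

$$y_{ij}=g_{ij}/(\widehat\lambda_j-\widehat\lambda_i). \tag{6.5}$$

With this substitution $E$ is block diagonal, and each entry of $S$ is a quadratic form in $\Delta x$ with bounded coefficients.

*The objective.* On the feasible set, the linear term in (6.2) is $\Delta\omega$ plus the constant $\widehat U\bullet\widehat F(\widehat Z)$. Because $E$ is block diagonal and $Y_{11}=0$, the leading block of $EY-YE$ vanishes. By (6.5), for $i,j\le t$ the $i,j$ entry of $GY-YG$ is $\sum_{s>t}\gamma_{ijs}g_{is}g_{js}$. Thus $\widehat V\bullet S_{11}=\Delta x^T\widehat W(\widehat V)\Delta x$. By (6.4) and (5.5),

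$$\widehat U\bullet S=\Delta x^TW\Delta x,\qquad W=\widehat W(\widehat V)+O(\delta)=\widetilde W(\widehat V)+O(\delta),$$

with $W$ symmetric. So (6.2) reduces to (5.3), with data satisfying (5.2) for a suitable fixed tolerance. The last assertion follows from Theorem 4. □

Theorems 4 and 5, with (5.5), give the whole of [14, Theorem 7].

## 7. Concluding Remarks

The proof in [14] first obtains, from [7], a rotation carrying $\widehat Q$ to an eigenbasis at $x^*$, whose logarithm has a leading block of order $\delta^2$. It then compares the multipliers of two nonlinear programs with different numbers of variables, and reduces a second, perturbed quadratic program. The analysis of Shapiro and Fan [15], as summarized in [14, Section 6], relies instead on the derivative formulas for eigenprojections and on the construction of a smooth orthonormal basis for their ranges.

Here these steps are replaced by the block elimination in Theorem 1 and the two substitutions in Theorems 2 and 3. The saving comes from working with $U^*$, which is tied to no eigenvector basis. Its leading block in the current basis serves as the multiplier, so the bases at $\widehat x$ and $x^*$ never have to be aligned to any prescribed order.

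The individual tools have a history. Fletcher [4] imposed a rank constraint through a vanishing Schur complement, and elementary treatments of second-order conditions for semidefinite programs are given in [5,8]. The equation $BU=0$ is the complementarity condition of semidefinite programming [1]. An elementary convergence analysis of a different method, with semidefinite subproblems and under strict complementarity, appears in [6]. The estimate (4.2) is in substance due to Friedland, Nocedal and Overton [7]; see also [16]. Passing to a convergent subsequence of eigenbases is a standard device, used for example in [3]. The contribution of this paper is the direct derivation of (5.6) from complementarity, and the resulting proof of the convergence theorem.

## Appendix

We prove (3.1), which asserts that $e_1$ lies in the range of $K^{*T}$. If it does not, then $K^*$ has a null vector whose first component is nonzero, and we may scale it to be $(-1,u)$. This means that $\sum_ku_kA^{*k}_{11}=-I$. Consequently, as $\tau\downarrow0$,

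$$Q^{*T}\{\lambda_1^*I-A(x^*+\tau u)\}Q^*=
\begin{bmatrix}\tau I+O(\tau^2)&O(\tau)\\ O(\tau)&D^*+O(\tau)\end{bmatrix}.$$

For small $\tau>0$ the trailing block is positive definite, and so is its Schur complement $\tau I+O(\tau^2)$. The whole matrix is therefore positive definite. Hence $\lambda_1(x^*+\tau u)<\lambda_1^*$, which is impossible at a local minimizer.
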